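\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\title{Optimal Subspace Method for Quasar-Convex Inverse Problems with Inexact Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quasar-Convex Inverse Problems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity of the least-squares function $f$ is one of the weakest assumptions under which gradient methods solve a nonlinear equation $F(x)=y$. We determine what can be computed under this assumption when $y$ is known with error $\delta$. A method with explicit two-dimensional subproblems attains $f=O(N^{-2}+\delta^{4/3})$ in $N$ iterations, whereas the theory of inexact gradients gives $O(N^{-2}+\delta)$. If $f$ is $\gamma$-quasar-convex and a source condition of order $\mu\in(0,1]$ holds, the method recovers the solution with error
$O(N^{-\theta/(1-\theta)}+\delta^{2\theta/(3-2\theta)})$, where $\theta=2\mu/(4-\gamma(1-\mu))$. It does not need to know $\mu$, and no deterministic method has a better order. Exhaustive search attains the order $\delta^\theta$, which is smaller for $\mu<1$. However, improving either of our noise terms requires a number of oracle calls exponential in the dimension, even for randomized methods.
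\end{abstract}

\section*{Introduction}

Inverse problems in Hilbert spaces are a standard motivation for accelerated methods with inexact gradients. Let $X,Y$ be real Hilbert spaces, take the origin as the starting point, and put $Q=\{x\in X:\|x\|\le R_0\}$. Consider an equation $F(x)=y$ with a solution $x^*\in Q$, where $F:Q\to Y$ satisfies
\begin{equation}\label{smooth}
\|F'(x)\|\le M,\qquad \|F'(x)-F'(x')\|\le K\|x-x'\|\qquad\forall x,x'\in Q
\end{equation}
with $M,K>0$. Only a vector $y^\delta$ with $\|y^\delta-y\|\le\delta$ is available. We assume that $f(x)=\frac12\|F(x)-y\|^2$ is $\gamma$-quasar-convex \cite{HMR,HSS} with respect to $x^*$:
\begin{equation}\label{qc}
\langle\nabla f(x),x-x^*\rangle\ge\gamma f(x)\qquad\forall x\in Q.
\end{equation}
We allow $\gamma\in(0,2]$. A convex $f$ satisfies \eqref{qc} with $\gamma=1$, and a linear $F$ gives $\gamma=2$.

Kuruzov and Stonyakin \cite{KS} showed that the Sequential Subspace Optimization method (SESOP) \cite{NZ,GGK} does not accumulate an additive gradient error $\delta_1$ on quasar-convex functions. Inexact data cause an error $\delta_1=M\delta$, so their estimate takes the form
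$$f(x_N)=O(N^{-2}+\delta).$$
This leaves three questions. Is $\delta$ the right noise term? Can the non-convex three-dimensional subproblems of SESOP be avoided? Most importantly, how well can $x^*$ itself be recovered? In an ill-posed problem a small value of $f$ does not imply a small error.

We answer these questions. We construct a method with explicit steps whose output $\hat x_N$ after $N$ iterations satisfies
\begin{equation}\label{intro1}
f(\hat x_N)=O(N^{-2}+\delta^{4/3}).
\end{equation}
Rates for the error need an assumption on $x^*$, even for linear $F$. We use the usual source condition \cite{EHN}
\begin{equation}\label{source}
x^*=(A^*A)^{\mu/2}w,\qquad \|w\|\le\rho,\qquad A=F'(x^*),\qquad 0<\mu\le1 .
\end{equation}
Our main result is that, under \eqref{smooth}, \eqref{qc} and \eqref{source}, the best worst-case error of a deterministic method with $N$ oracle calls has the exact order
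\begin{equation}\label{main}
N^{-\frac{\theta}{1-\theta}}+\delta^{\frac{2\theta}{3-2\theta}},\qquad\text{where}\quad \theta=\frac{2\mu}{4-\gamma(1-\mu)}\le\frac12 ,
\end{equation}
and that our method attains it.

For linear equations the answer is $N^{-\mu}+\delta^{\mu/(1+\mu)}$ \cite{EHN,Nem}. Formula \eqref{main} differs from it in two ways when $\mu<1$. First, the quasar-convexity parameter enters the exponents. Second, the noise term is a computational barrier. The data determine $x^*$ up to $\delta^\theta$, but any improvement on $\delta^{2\theta/(3-2\theta)}$ costs exponentially many calls in the dimension. For example, for $\gamma=1$ and $\mu=1/2$ the order \eqref{main} is $N^{-2/5}+\delta^{4/17}$, exhaustive search gives $\delta^{2/7}$, and the linear order is $N^{-1/2}+\delta^{1/3}$. The term $\delta^{4/3}$ in \eqref{intro1} is a barrier of the same kind, even for convex $f$.

Acceleration on quasar-convex functions is also possible with a binary search \cite{HSS}, with random steps \cite{WW}, under constraints \cite{MR} and with stochastic inexact oracles \cite{KAADG}. Without a growth condition, these results bound function values. In the theory of inverse problems, \eqref{qc} is called the weak tangential cone condition. It yields weak convergence of the gradient method \cite{Sch,Kin}, and strong convergence of a modified iteration \cite{Vas}. Hubmer and Ramlau \cite{HR} proved weak convergence of Nesterov's method for convex $f$. To our knowledge, neither error rates for $\mu<1$ nor the barriers above were known under \eqref{smooth}, \eqref{qc} and \eqref{source}. For $\mu=1$ and small $K\rho$, the rate $\sqrt\delta$ of Tikhonov regularization is classical \cite{EHN}. Much of the remaining theory, including subspace and momentum methods \cite{HNS,WS,JH}, uses the strong tangential cone condition. That condition makes $\|F'(x)(x-x^*)\|$ and $\|A(x-x^*)\|$ comparable with $\|F(x)-y\|$. Under \eqref{qc} both comparisons fail, and the two failures produce the two new features of \eqref{main}.

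The paper has three main sections. Section \ref{s1} describes the method and proves \eqref{intro1}. An additive gradient error, as in \cite{KS}, is allowed together with the error in the data. Section \ref{s2} proves convergence in norm and the upper bound in \eqref{main}. Section \ref{s3} contains the lower bounds, one of which is proved in the appendix.

We use the notation
$$q=\gamma/2,\qquad R=\|x^*\|,\qquad P(x)=F(x)-y^\delta .$$
Unless they are called absolute, the positive constants $c,C$ and those hidden in $O(\cdot)$ and $\asymp$ may depend on $\gamma,\mu,\rho,M,K,R_0$. They never depend on the dimension.

\begin{definition}
The class $\mathcal P$ consists of all problems, in all dimensions, that satisfy \eqref{smooth}, \eqref{qc}, \eqref{source} and $\|y^\delta-y\|\le\delta$. In one oracle call a method chooses $x\in Q$, $h\in X$, $p\in Y$ and receives $P(x)$, $F'(x)h$ and $F'(x)^*p$. The method knows $y^\delta$, $\delta$ and the parameters of the class, and returns $\hat x\in Q$. We write $\mathcal E(N,\delta)$ for the infimum of $\sup_{\mathcal P}\|\hat x-x^*\|$ over deterministic methods with at most $N$ calls.
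\end{definition}

\section{Subspace Method with Inexact Data and Inexact Gradient}\label{s1}

In this section we assume only \eqref{smooth} and \eqref{qc}. The method uses the values $\|P(x)\|$ and vectors $g(x)$ such that
$$\|g(x)-F'(x)^*P(x)\|\le\delta_1 .$$
Put $\alpha=\gamma/8\le1/4$ and
\begin{gather*}
k_0=\lceil 8/\alpha^2\rceil,\qquad B=\frac{800(M+KR_0)}{\alpha^2},\\
\zeta(r)=\delta_1+2\delta\sqrt{Kr},\qquad \Delta(r)=\frac{\alpha r^2}{8\zeta(r)},
\end{gather*}
with $\Delta=\infty$ if $\delta=\delta_1=0$. We shall see that $\zeta(r)$ is the effective gradient error at residual level $r$. The gradient can then be trusted within distance $\Delta(r)$ of $x^*$.

The method works in stages. Each stage starts at a point $a$, called the anchor, and tries to halve its residual.

\begin{algorithm}
\caption{Subspace method with inexact data}\label{alg}
\begin{algorithmic}[1]
\STATE $a\leftarrow0$, $v\leftarrow0$
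\STATE start a stage: $x\leftarrow a$, $r\leftarrow\|P(a)\|$; if $r\le8\delta/\alpha$, return $a$
\FOR{$k=k_0,k_0+1,\dots$}
\STATE if $k>B\Delta(r)/r$, or $\|v-a\|>2\Delta(r)$, or $v\notin Q$, return $a$
\STATE $t\leftarrow 8/(\alpha k)$, $z\leftarrow(1-t)x+tv$
\STATE if $\|P(z)\|\le r/2$, set $a\leftarrow z$ and go to line 2
\STATE solve the subproblem, and return $a$ if it is infeasible:
\begin{equation}\label{sub}
v\leftarrow\arg\min_u\big\{\|u\|:\ \langle v,u-v\rangle\ge0,\ \langle g(z),z-u\rangle\ge2\alpha\|P(z)\|^2\big\}
\end{equation}
\STATE $x\leftarrow(1-t)x+tv$
\ENDFOR
\end{algorithmic}
\end{algorithm}

An iteration is one execution of line 5, so $N$ iterations need at most $2N+1$ calls. We denote by $\hat x_N$ the anchor after $N$ iterations, or the output if the method has stopped earlier.

Problem \eqref{sub} is a projection onto two half-spaces. It is solved in closed form in the plane spanned by $v$ and $g(z)$. Thus a step uses three directions, as in SESOP: the gradient, the displacement from the starting point, and a combination of past gradients. The projection is due to Haugazeau \cite{Hau}. Its coupling with the sequences $x$ and $z$ comes from accelerated level methods for convex problems \cite{Lan,CLOZ}. The tests in line 4 are in the spirit of Lepskii's principle \cite{Lep}.

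We first replace the two comparisons that the strong tangential cone condition would provide.

\begin{lemma}\label{l1}
Let $x\in Q$, $h=x-x^*$ and $s=\|F(x)-y\|$. Then
\begin{align}
\|F'(x)h\|&\le s+2\sqrt{Ks}\,\|h\|,\label{atx}\\
\|F'(x^*)h\|&\le t^{q-1}s+\tfrac12Kt\|h\|^2\qquad\forall t\in(0,1].\label{atstar}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{qc}, the function $t^{-\gamma}f(x^*+th)$ is nondecreasing on $(0,1]$ (cf.\ \cite{Kin}). Hence $\|F(x^*+th)-y\|\le t^qs$. Taylor's formula at $x^*$ gives $t\|F'(x^*)h\|\le t^qs+\frac12Kt^2\|h\|^2$, which is \eqref{atstar}.

For \eqref{atx} we argue as in Landau's inequality. Taylor's formula at $x$ gives
$$\|F'(x)h\|\le t^{-1}\|F(x)-F(x-th)\|+\tfrac12Kt\|h\|^2 .$$
If $K\|h\|^2\le4s$, then $t=1$ gives the bound $s+\sqrt{Ks}\|h\|$. Otherwise we use $\|F(x)-F(x-th)\|\le2s$ and take $t=2\sqrt{s/K}/\|h\|$, or let $t\to0$ if $s=0$. This gives the bound $2\sqrt{Ks}\|h\|$. \qed
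\end{proof}

Let $\mathcal B=\{x:\langle x,x^*-x\rangle\ge0\}\subset Q$ be the ball with diameter $[0,x^*]$. Then
\begin{equation}\label{ball}
\|x-x^*\|^2\le R^2-\|x\|^2\qquad\forall x\in\mathcal B .
\end{equation}
Call a pair $(a,v)$ \emph{proper} if $a,v\in\mathcal B$ and $\|a\|\le\|v\|$. The initial pair is proper. The next lemma describes one stage.

\begin{lemma}\label{l2}
Let a stage start with a proper pair $(a,v)$. Suppose that $r>8\delta/\alpha$ and $d:=(R^2-\|a\|^2)^{1/2}\le\Delta(r)$. Then the method does not stop in this stage, the stage takes at most $Bd/r$ iterations, and the next stage starts with a proper pair.
\end{lemma}

\begin{proof}
Let $x_k,v_k,z_k,t_k$ be the values in line 5, and note that $t_k\le\alpha$. Put $\nu_k=\|P(x_k)\|$ and $\pi_k=\|P(z_k)\|$. We ignore the test on $k$ in line 4 until the end of the proof.

\emph{Step 1: location of the iterates.} We show by induction that
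\begin{equation}\label{inv}
x_k,v_k\in\mathcal B,\qquad \max\{\|a\|,\|x_k\|\}\le\|v_k\|,\qquad\|x_k-x^*\|\le d .
\end{equation}
This holds for $k=k_0$. Assume it for some $k$. By \eqref{ball}, $\|v_k-x^*\|\le d$, so the tests on $v$ in line 4 do not stop the method. By convexity, $z_k\in\mathcal B$, $\|z_k\|\le\|v_k\|$ and $\|z_k-x^*\|\le d$. If $\pi_k\le r/2$, the stage therefore ends with the proper pair $(z_k,v_k)$.

Let $\pi_k>r/2$. Since $\zeta(s)$ is nondecreasing and $\zeta(s)/s^2$ is nonincreasing,
\begin{equation}\label{noise}
\zeta(\pi_k)\,d\le\frac{4\pi_k^2}{r^2}\,\zeta(r)\,d\le\frac\alpha2\pi_k^2 .
\end{equation}
Also $\delta\le\alpha\pi_k/4\le\pi_k/16$, so $s=\|F(z_k)-y\|$ lies between $\frac{15}{16}\pi_k$ and $\frac{17}{16}\pi_k$. From \eqref{qc}, \eqref{atx} and $q=4\alpha$ we get
$$\langle g(z_k),z_k-x^*\rangle\ge qs^2-\delta s-\zeta(s)d\ge3\alpha\pi_k^2-2\zeta(\pi_k)d\ge2\alpha\pi_k^2 .$$
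Together with $v_k\in\mathcal B$, this shows that $x^*$ is feasible in \eqref{sub}. The optimality condition for the projection gives $\langle v_{k+1},x^*-v_{k+1}\rangle\ge0$, that is, $v_{k+1}\in\mathcal B$. The first constraint in \eqref{sub} gives
$$\|v_{k+1}\|^2\ge\|v_k\|^2+\|v_{k+1}-v_k\|^2 .$$
Now \eqref{inv} for $k+1$ follows by convexity. Summing over the stage, we also obtain
\begin{equation}\label{sum}
\sum_k\|v_{k+1}-v_k\|^2\le R^2-\|a\|^2=d^2 .
\end{equation}

\emph{Step 2: one iteration.} Let $\pi_k>r/2$, and write $t=t_k$, $p=P(z_k)$, $J=F'(z_k)$. The second constraint in \eqref{sub} and \eqref{noise} imply
$$\langle p,J(v_{k+1}-z_k)\rangle\le-2\alpha\pi_k^2+2\delta_1d\le-\alpha\pi_k^2 .$$
The vectors $x_k-z_k=t(x_k-v_k)$ and $x_{k+1}-z_k=t(v_{k+1}-v_k)$ have norm at most $2td$. Expanding $P(x_k)$ and $P(x_{k+1})$ at $z_k$, we find
$$P(x_{k+1})=(1-t)P(x_k)+t\big(p+J(v_{k+1}-z_k)\big)+e,\qquad\|e\|\le4Kt^2d^2 .$$
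Hence $\langle p,P(x_{k+1})\rangle\le\pi_kW+t(1-\alpha)\pi_k^2$, where $W=(1-t)\nu_k+4Kt^2d^2$. Therefore
\begin{align*}
\nu_{k+1}^2&=2\langle p,P(x_{k+1})\rangle-\pi_k^2+\|P(x_{k+1})-p\|^2\\
&\le2\pi_kW-(1-2t+2\alpha t)\pi_k^2+M^2t^2\|v_{k+1}-v_k\|^2 .
\end{align*}
Since $t\le\alpha$, we have $1-2t+2\alpha t\ge(1-t)^2+\alpha t$. Maximizing over $\pi_k$ and using the Cauchy--Schwarz inequality, we bound the first two terms by
$$\frac{W^2}{(1-t)^2+\alpha t}\le\frac{(1-t)^2\nu_k^2}{(1-t)^2+\alpha t/2}+\frac{(4Kt^2d^2)^2}{\alpha t/2}.$$
Thus
\begin{equation}\label{step}
\nu_{k+1}^2\le\frac{\nu_k^2}{1+\alpha t/2}+\frac{32K^2t^3d^4}{\alpha}+M^2t^2\|v_{k+1}-v_k\|^2 .
\end{equation}

\emph{Step 3: length of the stage.} We have $1+\alpha t_k/2=1+4/k\ge(1+1/k)^3$ and $(k+1)^3\le2k^3$. So \eqref{step} gives
$$(k+1)^3\nu_{k+1}^2\le k^3\nu_k^2+\frac{2^{15}K^2d^4}{\alpha^4}+\frac{2^7M^2k}{\alpha^2}\|v_{k+1}-v_k\|^2 .$$
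Suppose the stage reaches the index $j$. Summing over $k_0\le k<j$ and using \eqref{sum}, we get
$$j\nu_j\le k_0r+\frac{182Kd^2}{\alpha^2}+\frac{12Md}{\alpha}.$$
Further, $r\le Md+\delta\le Md+r/32$, so $r\le2Md$. Also $k_0\le9/\alpha^2$, $d\le R_0$ and $\pi_j\le\nu_j+2Mt_jd$. It follows that
$$j\pi_j\le\frac{(25M+182KR_0)d}{\alpha^2}\le\frac{Bd}4 .$$
The integer $j=\lceil Bd/(2r)\rceil$ satisfies $k_0\le j\le Bd/r$, because $Bd/(2r)\ge200/\alpha^2$. If the stage reaches this index, then $\pi_j\le r/2$ and the stage ends. Since $d\le\Delta(r)$, the test on $k$ never stops the method. \qed
\end{proof}

The method does not know $d$, so it cannot check the hypothesis of Lemma \ref{l2}. Line 4 ensures that little harm is done once the hypothesis fails. To state this, call $\Omega:(0,\infty)\to(0,\infty)$ a \emph{modulus} of the problem if $\Omega(s)$ is nondecreasing, $\Omega(s)/\sqrt s$ is nonincreasing, and
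$$R^2-\|x\|^2\le\Omega(s)^2\qquad\text{whenever } x\in Q,\ \|F(x)-y\|\le s .$$
A modulus is continuous. It is not an input of the method.

\begin{theorem}\label{t1}
Let \eqref{smooth} and \eqref{qc} hold, let $\Omega$ be any modulus, and put
$$\varepsilon_*=\inf\{\varepsilon>0:\ \varepsilon\ge8\delta/\alpha,\ \Delta(\varepsilon)\ge2\Omega(\varepsilon)\}.$$
Then for every positive $\varepsilon\ge\varepsilon_*$ and every $N\ge7B\Omega(\varepsilon)/\varepsilon$,
$$\|F(\hat x_N)-y\|\le2\varepsilon,\qquad\|\hat x_N-x^*\|\le9\Omega(\varepsilon).$$
If $\delta+\delta_1>0$, then $\varepsilon_*>0$ and Algorithm \ref{alg} stops after at most $14B\Omega(\varepsilon_*)/\varepsilon_*$ iterations.
\end{theorem}

\begin{proof}
If $\delta=\delta_1=0$, then $\varepsilon_*=0$. Otherwise $\Delta(r)/r^{3/2}$ is finite and nondecreasing, so $\Delta/\Omega$ increases continuously from $0$ to $\infty$ and $0<\varepsilon_*<\infty$. In both cases every $r>\varepsilon_*$ satisfies $r>8\delta/\alpha$ and $\Delta(r)\ge2\Omega(r)$.

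Let $a_j$ be the anchors and $r_j$ their residuals, so that $r_{j+1}\le r_j/2$. Suppose stage $j$ starts with a proper pair and $r_j>\varepsilon_*$. Then
$$(R^2-\|a_j\|^2)^{1/2}\le\Omega(r_j+\delta)\le2\Omega(r_j)\le\Delta(r_j).$$
By Lemma \ref{l2}, this stage produces a proper pair in at most $2B\Omega(r_j)/r_j$ iterations. Let $I$ be the first index with $r_I\le\varepsilon_*$; it can be infinite only if $\varepsilon_*=0$. By induction, all stages $j\le I$ are reached and start with proper pairs.

Since $\Omega(r)/r\le2^{-i/2}\Omega(\varepsilon)/\varepsilon$ for $r\ge2^i\varepsilon$, the stages with $r_j>\varepsilon$ take at most
$$2B\frac{\Omega(\varepsilon)}\varepsilon\sum_{i\ge0}2^{-i/2}\le7B\frac{\Omega(\varepsilon)}\varepsilon$$
iterations. Every later anchor has $\|F(a_j)-y\|\le\varepsilon+\delta\le2\varepsilon$. If in addition $j\le I$, then \eqref{ball} gives $\|a_j-x^*\|\le\Omega(2\varepsilon)\le2\Omega(\varepsilon)$.

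It remains to consider the stages $j\ge I$. If $\varepsilon_*=8\delta/\alpha$, the method stops at $a_I$. Otherwise $\Delta(\varepsilon_*)=2\Omega(\varepsilon_*)$. In any stage, $z$ is a convex combination of $a$ and of points $v$ that have passed line 4. So stage $j$ moves the anchor by at most $2\Delta(r_j)$, and it takes at most $B\Delta(r_j)/r_j$ iterations. As $r_{I+i}\le2^{-i}\varepsilon_*$, the total remaining displacement and number of iterations are at most
$$2\Delta(\varepsilon_*)\sum_{i\ge0}2^{-3i/2}\le7\Omega(\varepsilon_*)
\quad\text{and}\quad
B\frac{\Delta(\varepsilon_*)}{\varepsilon_*}\sum_{i\ge0}2^{-i/2}\le7B\frac{\Omega(\varepsilon_*)}{\varepsilon_*}.$$
Adding these to the previous bounds completes the proof. \qed
\end{proof}

\begin{corollary}\label{c1}
Under \eqref{smooth} and \eqref{qc} there is an absolute constant $C$ such that, for all $N\ge1$,
$$f(\hat x_N)\le C\left[\frac{(M+KR_0)^2R^2}{\gamma^4N^2}+\frac{\delta_1R}{\gamma}+\Big(\frac{KR^2\delta^2}{\gamma^2}\Big)^{2/3}+\frac{\delta^2}{\gamma^2}\right].$$
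\end{corollary}

\begin{proof}
If $R=0$, the method returns $x^*$ at once. Otherwise $\Omega\equiv R$ is a modulus. The inequality $\Delta(\varepsilon)\ge2R$ holds as soon as $\alpha\varepsilon^2\ge32R\delta_1$ and $\alpha\varepsilon^{3/2}\ge64R\delta\sqrt K$. Apply Theorem \ref{t1} with $\varepsilon=\max\{\varepsilon_*,7BR/N\}$. \qed
\end{proof}

\begin{remark}
Neither error accumulates, and no line search is used. The first term has the factor $\gamma^{-4}$, whereas exact subspace minimization gives $\gamma^{-2}$ \cite{KS}. We do not claim that this factor is optimal. The third term is optimal in all its parameters as $\delta\to0$ (Theorem \ref{t4}).
\end{remark}

\section{Convergence in Norm and Rates under a Source Condition}\label{s2}

By Theorem \ref{t1}, error estimates reduce to finding a small modulus. The exponent $\theta$ appears at this point.

\begin{lemma}\label{l3}
Let \eqref{smooth}, \eqref{qc} and \eqref{source} hold. There is $H=H(\gamma,\mu,\rho,K,R_0)$ such that
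$$\|x-x^*\|^2+R^2-\|x\|^2\le H^2\|F(x)-y\|^{2\theta}\qquad\text{whenever }\|x\|\le R .$$
In particular, $\Omega(s)=Hs^\theta$ is a modulus.
\end{lemma}

\begin{proof}
Put $h=x-x^*$ and $s=\|F(x)-y\|$. The left-hand side equals $D^2:=-2\langle x^*,h\rangle$, and $\|h\|\le D\le2R_0$. We may assume that $D>0$. By \eqref{source} and the interpolation inequality,
$$D^2\le2\rho\|(A^*A)^{\mu/2}h\|\le2\rho\|Ah\|^\mu\|h\|^{1-\mu}\le2\rho\|Ah\|^\mu D^{1-\mu}.$$
Set $c_0=(2\rho)^{-1/\mu}$. Together with \eqref{atstar}, this gives
$$c_0D^{1+1/\mu}\le t^{q-1}s+\tfrac12KtD^2\qquad\forall t\in(0,1].$$
Take $t=c_1D^{1/\mu-1}$ with $c_1=\min\{c_0/K,(2R_0)^{1-1/\mu}\}$. Then $t\le1$, and the last term is at most half of the left-hand side. Hence $s\ge\frac12c_0c_1^{1-q}D^{1/\theta}$, because
\begin{equation}\label{theta}
1+\frac1\mu+(1-q)\Big(\frac1\mu-1\Big)=\frac1\theta .
\end{equation}
This proves the inequality. The last claim follows from $\theta\le1/2$. \qed
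\end{proof}

\begin{theorem}\label{t2}
Let \eqref{smooth} and \eqref{qc} hold.
\begin{itemize}
\item[(i)] Suppose that $x^*\perp\ker F'(x^*)$, or that $x^*$ is a solution of minimal norm and $f$ is weakly sequentially lower semicontinuous. Then the output of Algorithm \ref{alg} converges to $x^*$ in norm as $\delta+\delta_1\downarrow0$. If $\delta=\delta_1=0$, then $\hat x_N\to x^*$ in norm.
\item[(ii)] Suppose that \eqref{source} holds and $\delta,\delta_1\le1$. Then for all $N\ge1$,
$$\|\hat x_N-x^*\|\le C\Big(N^{-\frac\theta{1-\theta}}+\delta^{\frac{2\theta}{3-2\theta}}+\delta_1^{\frac\theta{2-\theta}}\Big).$$
If $\delta>0$, the method stops after $O\big(\delta^{-2(1-\theta)/(3-2\theta)}\big)$ iterations.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\omega(s)=\sup\{R^2-\|x\|^2:x\in Q,\ \|F(x)-y\|\le s\}\in[0,R^2]$. We claim that $\omega(s)\to0$ as $s\to0$.

In the first case, let $\|x\|\le R$, $\|F(x)-y\|\le s$ and $h=x-x^*$. For any $p\in Y$ and $t\in(0,1]$, inequality \eqref{atstar} gives
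$$R^2-\|x\|^2\le2|\langle x^*,h\rangle|\le2\|p\|\,(t^{q-1}s+2KtR^2)+4R\|x^*-A^*p\| .$$
Let $s\to0$ and then $t\to0$. The claim follows because $x^*$ lies in the closure of the range of $A^*$.

In the second case, failure of the claim would give points $x_j$ with $f(x_j)\to0$ and $\sup_j\|x_j\|<R$. A weak limit point would be a solution of norm less than $R$, which is impossible.

Now $\Omega(s)^2=s+\sup_{\lambda\ge1}\omega(\lambda s)/\lambda$ defines a modulus with $\Omega(0+)=0$. For this modulus $\varepsilon_*\to0$ as $\delta+\delta_1\to0$, and Theorem \ref{t1} applies.

(ii) Take $\Omega(s)=Hs^\theta$. The condition $\Delta(\varepsilon)\ge2\Omega(\varepsilon)$ becomes
$$\alpha\varepsilon^{2-\theta}\ge16H(\delta_1+2\delta\sqrt{K\varepsilon}).$$
Since $2/(3-2\theta)\le1$, we get $\varepsilon_*\asymp\delta^{2/(3-2\theta)}+\delta_1^{1/(2-\theta)}$. Apply Theorem \ref{t1} with $\varepsilon=\max\{\varepsilon_*,(7BH/N)^{1/(1-\theta)}\}$. The method stops after at most $14BH\varepsilon_*^{\theta-1}$ iterations. \qed
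\end{proof}

\begin{remark}
The method uses neither $\mu$ nor $\rho$, and $\rho$ need not be small. It may also be run with any positive lower bound for $\gamma$. Lemma \ref{l3} does not involve the method, so the exponents are still those of the true $\gamma$.
\end{remark}

\section{Lower Bounds}\label{s3}

The hard problems are built from the profile
$$\varphi(t)=\kappa t\,(1+t^2/b^2)^{(q-1)/2},\qquad\kappa,b>0,$$
which is almost linear near zero and then grows like $t^q$. With $\tau=t/b$,
$$\varphi'(t)=\kappa(1+q\tau^2)(1+\tau^2)^{\frac{q-3}2},\qquad
\varphi''(t)=-\frac{(1-q)\kappa}{b}\,\tau(3+q\tau^2)(1+\tau^2)^{\frac{q-5}2}.$$
So $\varphi$ is concave on $[0,\infty)$, and
\begin{equation}\label{prof}
0<\varphi'\le\varphi'(0)=\kappa,\qquad|\varphi''|\le\frac{2\kappa}b,\qquad\frac{t\varphi'(t)}{\varphi(t)}=q+\frac{1-q}{1+\tau^2}\in[q,1].
\end{equation}
The \emph{standard profile at scale} $\ell$ has $\kappa=(2\ell/\rho)^{1/\mu}$ and $b=C_0\kappa/K$. Here $C_0\ge4$ is an absolute constant fixed in the appendix. By \eqref{theta}, as $\ell\to0$ the standard profile satisfies
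\begin{equation}\label{std}
\rho\kappa^\mu=2\ell,\qquad|\varphi''|\le K/2,\qquad\varphi(\ell)\asymp\kappa\ell\,(b/\ell)^{1-q}\asymp\ell^{1/\theta}.
\end{equation}

We first find the accuracy that is attainable when the number of calls is unrestricted.

\begin{theorem}\label{t3}
Let $\delta>0$. For $X=\mathbb R^n$ there is a method with at most $(5+5MR_0/\delta)^n$ calls such that $\|F(\hat x)-y\|\le3\delta$ and $\|\hat x-x^*\|\le H(3\delta)^\theta$ on $\mathcal P$. Conversely, for all small $\delta$ there are two problems in $\mathcal P$ with the same $F$ and $y^\delta$ whose solutions are at distance at least $c\delta^\theta$.
\end{theorem}

\begin{proof}
Evaluate $P$ at all points of $Q$ on the lattice $\frac{\delta}{M\sqrt n}\mathbb Z^n$. A comparison of volumes bounds their number as stated. Among the points with $\|P(x)\|\le2\delta$, return one of least norm. Rounding the coordinates of $x^*$ towards zero gives such a point of norm at most $R$. So $\|\hat x\|\le R$, and Lemma \ref{l3} applies.

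For the converse, take the standard profile at a scale $\ell=c\delta^\theta$ with $\varphi(\ell)\le\delta$. Let $\bar\varphi$ equal $\varphi$ on $[0,\ell]$, and continue it by its tangents on both sides. It is increasing and concave. Put $X=Y=\mathbb R$, $F(x)=\bar\varphi(\ell-x)$ and $y^\delta=0$. Consider the two problems
$$(x^*,y)=(\ell,0)\qquad\text{and}\qquad(x^*,y)=(0,\varphi(\ell)).$$
For small $\delta$ both satisfy \eqref{smooth} and \eqref{source}, by \eqref{prof} and \eqref{std}. Condition \eqref{qc} says that
$$\frac{(t-t_*)\bar\varphi'(t)}{\bar\varphi(t)-\bar\varphi(t_*)}\ge q\qquad\forall t\ne t_*,$$
with $t_*=0$ and $t_*=\ell$ respectively. For $t_*=\ell$ the ratio equals $1$ on the right of $\ell$ and is at least $1$ on the left, by concavity. For $t_*=0$ the inequality holds on $(-\infty,\ell]$ by \eqref{prof}. It extends to $t>\ell$ because $t\bar\varphi'(t)-q\bar\varphi(t)$ is nondecreasing there. \qed
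\end{proof}

Next we show that this accuracy cannot be reached efficiently. Condition \eqref{qc} restricts the length of $F(x)-y$ but not its direction. We let the direction turn as fast as \eqref{smooth} allows. A very small change of the data then cancels the slope of $f$ at the origin. Hiding a direction by concentration of measure is a standard device; see \cite{SV,RL} for oracles with erroneous function values.

\begin{lemma}\label{l4}
Let $0<\ell\le R_0/2$, and let $\varphi$ be a profile with $\kappa\le M/2$ and $|\varphi''|\le K/2$. Put $m=\varphi(\ell)$, $m'=\varphi'(\ell)$ and $\lambda=\frac14\sqrt{K/m}$. Suppose that
\begin{equation}\label{cond}
\lambda\ell\ge2,\qquad\lambda m\le M/2,\qquad 2m'/\lambda\le\delta\le m .
\end{equation}
Consider a randomized method for $X=\mathbb R^n$, $Y=\mathbb R^{n+1}$ with at most $N$ calls, where
\begin{equation}\label{exp}
N+1\le\frac12\exp\Big(\frac{n\delta^2}{8M^2R_0^2}\Big).
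\end{equation}
Then there is a problem satisfying \eqref{smooth}, \eqref{qc}, $\|y^\delta-y\|\le\delta$, $\|x^*\|\le2\ell$ and $A^*Ax^*=\kappa^2x^*$ on which, with probability at least $1/2$,
$$\|\hat x-x^*\|\ge\ell\qquad\text{and}\qquad\|F(\hat x)-y\|\ge m .$$
\end{lemma}

\begin{proof}
\emph{Step 1: a plane curve.} Put $\beta=m'+i\lambda m\in\mathbb C$ and $\sigma=|\beta|\in[\lambda m,M]$. Define
$$\psi(t)=\tfrac12\big(1+\lambda(t-\ell)\big)_+^2-\tfrac12,\qquad
\Gamma(t)=\begin{cases}\varphi(t)e^{i\psi(t)},&t\le\ell,\\ m+\beta(t-\ell),&t\ge\ell .\end{cases}$$
Since $\psi(\ell)=0$ and $\psi'(\ell)=\lambda$, the curve $\Gamma$ is continuously differentiable. The phase $\psi$ is constant for $t\le\ell/2$. On $[\ell/2,\ell]$ we have $0\le\psi'\le\lambda$, $|\psi''|\le\lambda^2$, $0<\varphi\le m$ and $\varphi'\le2m/\ell\le\lambda m$. Hence, almost everywhere on $\mathbb R$,
\begin{equation}\label{G1}
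|\Gamma'|\le\kappa+\lambda m\le M,\qquad|\Gamma''|\le K/2+4\lambda^2m\le K .
\end{equation}
We also have
\begin{equation}\label{G2}
t\,\mathrm{Re}\big(\overline{\Gamma(t)}\,\Gamma'(t)\big)\ge q|\Gamma(t)|^2\qquad\forall t .
\end{equation}
For $t\le\ell$ this follows from \eqref{prof}. For $t=\ell+\tau$ with $\tau\ge0$, compare the coefficients in
$$t\,\mathrm{Re}(\overline\Gamma\,\Gamma')=\ell mm'+(mm'+\ell\sigma^2)\tau+\sigma^2\tau^2,\qquad|\Gamma|^2=m^2+2mm'\tau+\sigma^2\tau^2,$$
using $\ell m'\ge qm$ and $\ell\sigma^2\ge2\ell\lambda mm'\ge mm'$.

\emph{Step 2: the operator.} Regard $X$ as a subspace of $Y$, and let $e$ be a unit vector orthogonal to it. Put $\eta=\delta/(2\sigma)$ and $R=\ell+\eta$. By \eqref{cond}, $\delta/(2M)\le\eta\le1/(2\lambda)\le\ell/4$. For a unit vector $u\in X$, let $T_u:\mathbb C\to\mathrm{span}\{u,e\}$ be the real-linear isometry with $T_u\beta=-\sigma u$ and $T_u(-i\beta)=\sigma e$. Define
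\begin{gather*}
x^*=Ru,\qquad y=\Big(\frac{mm'}\sigma+\sigma\eta\Big)u,\qquad y^\delta=0,\\
F_u(x)=y+\sigma\big(x-\langle u,x\rangle u\big)+T_u\Gamma\big(R-\langle u,x\rangle\big).
\end{gather*}
Then $F_u(x^*)=y$ and $\|y\|\le m'/\lambda+\delta/2\le\delta$. The last two terms of $F_u$ depend on orthogonal components of $x$ and take values in orthogonal subspaces. So \eqref{G1} implies \eqref{smooth}, and \eqref{G2} implies \eqref{qc}. Also $A^*Au=|\Gamma'(0)|^2u=\kappa^2u$.

\emph{Step 3: the direction $u$ is hidden.} We have $T_um=-(mm'/\sigma)u+(\lambda m^2/\sigma)e$. If $\langle u,x\rangle<\eta$, the affine branch of $\Gamma$ applies, and all terms containing $u$ cancel:
\begin{equation}\label{aff}
F_u(x)=\sigma x+\frac{\lambda m^2}\sigma e .
\end{equation}
Run the method on the affine map \eqref{aff}, and draw $u$ uniformly and independently from the unit sphere. The spherical cap bound \cite{Ball} states that $\mathbb P(\langle u,x\rangle\ge\eta)\le\exp(-n\eta^2/(2R_0^2))$ for each $x\in Q$. By \eqref{exp}, with probability at least $1/2$ all query points and the output lie in the half-space $\langle u,x\rangle<\eta$. By Fubini's theorem the same is true for some fixed $u$.

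On this event the run on $F_u$ is identical, and $t=R-\langle u,\hat x\rangle>\ell$. Therefore $\|\hat x-x^*\|\ge\ell$ and $\|F_u(\hat x)-y\|\ge|\Gamma(t)|\ge m$. \qed
\end{proof}

\begin{theorem}\label{t4}
There are $c,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, and let a randomized method for $X=\mathbb R^n$, $Y=\mathbb R^{n+1}$ make at most $N$ calls, where $N$ satisfies \eqref{exp}.
\begin{itemize}
\item[(i)] On some problem satisfying \eqref{smooth}, \eqref{qc} and $\|y^\delta-y\|\le\delta$, with probability at least $1/2$,
$$f(\hat x)\ge\frac1{81}\Big(\frac{KR_0^2\delta^2}{\gamma^2}\Big)^{2/3}.$$
For $\gamma=2$ the function $f$ of this problem is convex.
\item[(ii)] If $\mu<1$, then on some problem in $\mathcal P$, with probability at least $1/2$,
$$\|\hat x-x^*\|\ge c\,\delta^{\frac{2\theta}{3-2\theta}}.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $\ell=R_0/2$ and $b=\ell\sqrt q$. Then $\ell m'/m\le2q=\gamma$ by \eqref{prof}. Choose $\kappa$ so that $m=\frac14(K\ell^2\delta^2/\gamma^2)^{1/3}$. This gives
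$$\frac{2m'}\lambda\le\frac{8\gamma m^{3/2}}{\ell\sqrt K}=\delta .$$
As $\delta\to0$, we have $\kappa\to0$, $\lambda\to\infty$, $\lambda m\to0$ and $\delta/m\to0$. So Lemma \ref{l4} applies for small $\delta$. It gives $f(\hat x)\ge m^2/2$, which implies the stated bound. If $q=1$, the function $|\Gamma|^2$ is continuously differentiable and consists of two convex parabolas. Hence $f$ is convex.

(ii) Take the standard profile at scale $\ell=c\,\delta^{2\theta/(3-2\theta)}$. By \eqref{prof} and \eqref{std},
$$\frac{2m'}\lambda\le\frac{8m^{3/2}}{\ell\sqrt K}\le C\ell^{\frac{3-2\theta}{2\theta}}\le\delta$$
if $c$ is small enough. Since $\mu<1$, we have $\theta<1/2$. Therefore, as $\delta\to0$,
$$\lambda\ell\asymp\ell^{1-\frac1{2\theta}}\to\infty,\qquad\frac\delta m\asymp\delta^{\frac{1-2\theta}{3-2\theta}}\to0,\qquad\lambda m\to0,\qquad\kappa\to0 .$$
So Lemma \ref{l4} applies again. Condition \eqref{source} holds with $w=\kappa^{-\mu}x^*$, whose norm is at most $\rho$ by \eqref{std}. \qed
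\end{proof}

\begin{remark}
By Theorem \ref{t4}(i), the classical discrepancy principle cannot be met efficiently on this class. For fixed $\tau$ and small $\delta$, finding a point with $\|P(x)\|\le\tau\delta$ takes exponentially many calls, even if $f$ is convex.
\end{remark}

\begin{remark}
Exact subspace minimization, as in SESOP, does not remove the barrier. An affine subspace of dimension $k-1$ lies in a linear subspace of dimension $k$. Apply the cap bound to an orthonormal basis of the latter. The part of the subspace inside $Q$ meets $\{\langle u,x\rangle\ge\eta\}$ with probability at most $2k\exp(-n\eta^2/(2kR_0^2))$. So for fixed $k$ the lower bound stays exponential when a call may also minimize $\|P\|$ over such a slice of $Q$.
\end{remark}

We can now state the main result in full.

\begin{theorem}\label{t5}
Let $\gamma\in(0,2]$, $\mu\in(0,1]$ and $\rho,M,K,R_0>0$. There are $N_0$ and $\delta_0>0$ such that
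$$\mathcal E(N,\delta)\asymp N^{-\frac\theta{1-\theta}}+\delta^{\frac{2\theta}{3-2\theta}}\qquad\text{for all }N\ge N_0,\ 0\le\delta\le\delta_0 .$$
This order is attained by Algorithm \ref{alg}.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t2}(ii) with $\delta_1=0$. For $\mu<1$, the lower bound in $\delta$ is Theorem \ref{t4}(ii) with $n$ large enough. For $\mu=1$ it is Theorem \ref{t3}, since then $2\theta/(3-2\theta)=\theta=1/2$. The bound $\mathcal E(N,\delta)\ge cN^{-\theta/(1-\theta)}$ is proved in Appendix \ref{app}. \qed
\end{proof}

In particular, the stopping time in Theorem \ref{t2}(ii) is optimal in order. It is the number of calls that any deterministic method needs to reach the error $O(\delta^{2\theta/(3-2\theta)})$.

\section*{Conclusion}

For nonlinear equations with a quasar-convex least-squares function we have obtained the following results.
\begin{itemize}
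\item An accelerated method with explicit two-dimensional subproblems tolerates errors in the data and in the gradient without accumulation. It stops by itself and, under the assumptions of Theorem \ref{t2}, converges in norm.
\item The noise term in the function value is $\delta^{4/3}$, and the optimal error under a source condition is given by \eqref{main}.
\item Exhaustive search gives $\delta^2$ and $\delta^\theta$ instead. Every method that improves on our noise terms needs exponentially many calls in the dimension.
\end{itemize}

Three questions remain open here. Our lower bound in $N$ covers only deterministic methods. We have not determined the best dependence of the iteration count on $\gamma$ in the constant factor. Source conditions with $\mu>1$ are not treated.

\appendix

\section{Proof of the Lower Bound in $N$ for Theorem \ref{t5}}\label{app}

We use the classical chain operator and resisting oracle (cf.\ \cite{Nem}). To these we add a nonlinear term supported near $x^*$. It makes the source condition hold for a more distant solution, and the method never sees it. Throughout, $N$ is large and $y^\delta=y=0$.

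Put $T=2N$ and $n=4N+1$. Define $S:\mathbb R^T\to\mathbb R^T$ by $(S\xi)_i=\frac M4(\xi_i-\xi_{i-1})$, where $\xi_0=0$. The matrix $S^{-1}$ is $4/M$ times a triangular matrix of ones. Hence
$$\|S\|\le M/2,\qquad\|S\xi\|\ge\sigma\|\xi\|,\qquad\sigma:=\frac M{4T}.$$
Let $U$ and $E$ be $n\times T$ matrices with orthonormal columns $u_i$ and $e_i$, to be chosen later. For a scale $\ell$ and a map $\Phi:\mathbb R^T\to\mathbb R^T$, set
$$x^*=\frac{2\ell}{\sqrt T}\sum_{i=1}^Tu_i,\qquad\xi=U^\top(x-x^*),\qquad F(x)=\big(ES\xi,\ \Phi(\xi)\big)\in\mathbb R^n\times\mathbb R^T .$$
We now choose $\ell\asymp N^{-\theta/(1-\theta)}$ and a map $\Phi$ vanishing for $\|\xi\|\ge\ell$ so that the problem lies in $\mathcal P$ for all $U,E$.

\emph{Case $q=1$ or $\mu=1$.} Here $\theta/(1-\theta)=\mu$. Take $\Phi=0$ and $2\ell=\rho\sigma^\mu$. Then $F$ is affine, so \eqref{smooth} and \eqref{qc} hold. The range of $U$ contains $x^*$ and is invariant under $A^*A$, and $A^*A\succeq\sigma^2I$ on it. This gives \eqref{source}.

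\emph{Case $q<1$ and $\mu<1$.} Take the standard profile at scale $\ell=c_2N^{-\theta/(1-\theta)}$. For large $N$ we have $b\le\ell$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
$$\Phi_0(\xi)=\kappa\big(1+\|\xi\|^2/b^2\big)^{\frac{q-1}2}\xi,\qquad\Phi(\xi)=\chi(\|\xi\|/\ell)\,\Phi_0(\xi).$$
Write $t=\|\xi\|$. Then $\|\Phi_0(\xi)\|=\varphi(t)$, and direct differentiation gives
$$\|\Phi_0'(\xi)\|\le\frac{\varphi(t)}t\le\kappa,\qquad\|\Phi_0''(\xi)\|\le\frac\kappa b\cdot\frac{6t/b}{1+t^2/b^2}\le\frac{3\kappa}b .$$
For $t\ge\ell/2$ we also have $\varphi(t)/t\le2\varphi(\ell)/\ell$. The first and second derivatives of the cutoff are bounded by absolute multiples of $1/\ell$ and $1/\ell^2$. So there is an absolute constant $C_1$, independent of $C_0$, such that
\begin{gather*}
\|\Phi'\|\le C_1\kappa,\qquad\|\Phi''\|\le C_1\kappa/b,\\
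\|\Phi(\xi)\|+\|\Phi'(\xi)\xi\|\le C_1\frac{\varphi(\ell)}\ell\|\xi\|\quad\text{for }\|\xi\|\ge\ell/2 .
\end{gather*}
Fix $C_0=\max\{4,C_1\}$. Then \eqref{smooth} holds for large $N$. Since $A^*A=U(S^\top S+\kappa^2I)U^\top$ and $\|x^*\|=2\ell=\rho\kappa^\mu$, condition \eqref{source} holds too. Finally,
$$\langle\nabla f(x),x-x^*\rangle-\gamma f(x)=(1-q)\|S\xi\|^2+\langle\Phi(\xi),\Phi'(\xi)\xi\rangle-q\|\Phi(\xi)\|^2 .$$
For $t\le\ell/2$ the last two terms sum to $\varphi(t)(t\varphi'(t)-q\varphi(t))\ge0$. For $t\ge\ell/2$ the whole expression is at least
$$\Big((1-q)\sigma^2-C_1^2\frac{\varphi(\ell)^2}{\ell^2}\Big)\|\xi\|^2 .$$
By \eqref{std}, $\varphi(\ell)/\ell\le C\ell^{(1-\theta)/\theta}=Cc_2^{(1-\theta)/\theta}/N$, while $\sigma=M/(8N)$. So \eqref{qc} holds if $c_2$ is small enough.

\emph{The resisting oracle.} Fix a deterministic method with $N$ calls. Let $x^j,h^j$ be the vectors in $X$ chosen at call $j$, and let $p^j$ be the $\mathbb R^n$-component of the vector chosen in $Y$. At this call, pick a unit vector $u_j$ orthogonal to the earlier $u_i$ and to all $x^i,h^i$ with $i\le j$. Pick a unit vector $e_j$ orthogonal to the earlier $e_i$ and to all $p^i$ with $i\le j$. With $u_0=0$, put
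$$S_j=\frac M4\sum_{i\le j}e_i(u_i-u_{i-1})^\top ,$$
and give the answers
$$\Big(S_jx^j-\frac{M\ell}{2\sqrt T}e_1,\ 0\Big),\qquad(S_jh^j,\ 0),\qquad S_j^\top p^j .$$
After the method returns $\hat x$, choose the remaining $u_i$ orthogonal to $\hat x$ and to all $x^j,h^j$. Choose the remaining $e_i$ orthogonal to all $p^j$. This is possible because $n=T+2N+1$.

Each of the points $x^1,\dots,x^N,\hat x$ is orthogonal to $u_{N+1},\dots,u_{2N}$. So $\|\xi\|\ge\sqrt2\,\ell$ at these points, and $\Phi$ vanishes near them. For $i>j$, the term $e_i(u_i-u_{i-1})^\top$ annihilates $x^j$ and $h^j$, and its transpose annihilates $p^j$. Hence all the answers are correct for the final operator $F$. Therefore
$$\|\hat x-x^*\|\ge\sqrt2\,\ell\ge cN^{-\theta/(1-\theta)},$$
as required. \qed

\end{document}
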